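# GRADIENT METHODS FOR QUANTUM CONTROL WITH A NUMBER OF LAYERS PROPORTIONAL TO DIMENSION TIMES MIXING TIME

Claude

*Autonomous unpublished manuscript*

Let $g_1,\dots,g_N$ be smooth mappings of $\mathbb R^q$ into the group $SU(d)$, $d\geqslant2$, and put

$$U(x)=g_N(x_{[N]})\cdots g_1(x_{[1]}),\qquad x=(x_{[1]},\dots,x_{[N]})\in\mathbb R^P,\quad P=Nq. \tag{1}$$

We call the $g_i$ *layers*. A layer may be a pulse applied to a quantum system, or a row of gates in a circuit. We wish to choose $x$ so that the first $k$ columns of $U(x)$ take prescribed values. For $k=1$ this is the preparation of a state, and for $k=d$ the synthesis of a gate.

In practice (see [2]) one takes a cost $\ell$ on the group and minimises $f(x)=\ell(U(x))$ by the method

$$x^{n+1}=x^n-\alpha h(x^n),\qquad x^0=0, \tag{2}$$

where $h$ is the gradient of $f$. The initial parameters are drawn at random. We absorb them into the layers, so throughout the paper the $g_i$ are independent copies of a random mapping $g$.

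We write $(X,Y)=\operatorname{Re}\operatorname{tr}X^*Y$. The symbol $|\cdot|$ denotes a Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ the operator norm. Let $T=\mathbb E\,(g(0)\otimes\overline{g(0)})^{\otimes4}$, and let $\Pi$ be the same expectation for a Haar-distributed matrix. Our standing assumptions are

$$\|\partial^{\gamma}g(x)\|\leqslant1\quad\text{for all } x \text{ and all multi-indices }\gamma, \tag{A}$$

$$\frac1q\sum_{j=1}^q\mathbb E|\partial_jg(0)|^2\geqslant\beta d,\qquad\beta>0, \tag{B}$$

$$\|T^L-\Pi\|\leqslant d^{-4}\quad\text{for some integer }L\geqslant1. \tag{C}$$

For pulses and gates, (A) only fixes the units of the parameters. We call $L$ the *mixing time*; it concerns moments of order four only. The letters $c$, $C$ denote positive constants that depend only on $\beta$ and may change from one statement to the next.

The success of (2) is usually explained by the absence of false minima at points where the derivative of $U$ is surjective [3], [4]. But controls at which it is not surjective exist, and they can be traps [5]. Kiani, Lloyd and Maity [6] found numerically that gradient descent reaches a random target gate once $P$ is about $d^2$. Larocca et al. [7] connected such transitions with the saturation of the rank of the derivative, and Anschuetz and Kiani [8] studied them in a random-field model.

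The closest convergence theorem known to us is that of You, Chakrabarti and Wu [9]. It concerns energy minimisation with Haar-distributed matrices between the trained gates, and requires $P$ to be a polynomial in $d$ and in a spectral ratio of the Hamiltonian. For systems without drift, Gassiat and Suciu [10] proved convergence from a random control in the elliptic and step-two nilpotent cases. We know of no earlier proof that a number of parameters of the order of the dimension is enough.

We prove that, under (A), (B), (C), it is enough to take

$$N\geqslant CLkd$$

when the cost is half the squared geodesic distance to the target. With probability at least $1-e^{-cN/L}$, method (2) then converges geometrically to an exact solution, for all targets at once (Theorem 3). With fewer than $\frac34kd$ parameters almost no target can be reached at all. The bound is therefore exact up to a constant when $q$, $L$ and $1/\beta$ are bounded, and up to a factor $O(\ln^2d)$ for random nearest-neighbour circuits. It also applies, with some finite $L$, to every controllable system with drift, for suitable pulse lengths. For the usual infidelity costs, a fixed target and initial parameters having a density, we obtain $N\geqslant CLd$ for states and the weaker bound $N\geqslant CLd^{5/2}$ for gates.

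The scheme of the proof is that of Theorem 5 of Polyak [1]: if the gradient dominates the cost in a sufficiently large ball, the iterates cannot leave the ball. The difficulty is to verify this for small $N$. We do not show that the derivative of $U$ is nearly constant in the ball. We bound it from below at all points of the ball directly. For this we use Gaussian smoothing with a change of measure, as Audibert and Catoni [11] and Oliveira [12] did for random quadratic forms, and a small-ball condition as in [13]. The additional step, given by the lemma below, is the return from a smoothed nonlinear function to its value at a single point.

We begin with a general result in which groups play no part. Let $y$ be a smooth mapping of a finite-dimensional Euclidean space into $\mathbb R^Q$. Denote by $\hat y(w)$ the family of all the numbers

$$\partial_{i_1}\cdots\partial_{i_r}\Delta^l y^{(e)}(w),\qquad r,l\geqslant0,\quad 1\leqslant e\leqslant Q,$$

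where $(i_1,\dots,i_r)$ runs over ordered tuples of coordinates and $\Delta$ is the Laplacian. Let $|\hat y(w)|$ be the $\ell^2$ norm of this family. We call $y$ *admissible* if $|\hat y(w)|$ grows at most polynomially. Below, $\xi$ is a standard Gaussian vector.

**Lemma.** *If $y$ is admissible and $0<\varepsilon\leqslant\frac12$, then for every $w$*

$$\mathbb E_\xi|\hat y(w+\varepsilon\xi)-\hat y(w)|^2\leqslant8\varepsilon^2|\hat y(w)|^2 .$$

*Proof.* For each component $\varphi$ of $\hat y$ the heat equation gives

$$\mathbb E_\xi\big(\varphi(w+\sqrt t\,\xi)-\varphi(w)\big)^2=\int_0^t\mathbb E_\xi\Big[|\nabla\varphi|^2+(\varphi-\varphi(w))\Delta\varphi\Big](w+\sqrt s\,\xi)\,ds.$$

The first derivatives of the components form a subfamily of $\hat y$, and so do their Laplacians. Hence $\sum_\varphi|\nabla\varphi|^2\leqslant|\hat y|^2$ and $\sum_\varphi(\Delta\varphi)^2\leqslant|\hat y|^2$. Put $u=|\hat y(w)|$ and $z=|\hat y-\hat y(w)|$. The sum over $\varphi$ of the expressions in square brackets is at most

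$$|\hat y|^2+z|\hat y|\leqslant(u+z)(u+2z)\leqslant4(u^2+z^2).$$

Admissibility allows us to sum under the integral. So $v(t)=\mathbb E_\xi|\hat y(w+\sqrt t\,\xi)-\hat y(w)|^2$ satisfies $v(t)\leqslant4\int_0^t(u^2+v)\,ds$. By Gronwall's inequality, $v(t)\leqslant(e^{4t}-1)u^2\leqslant8tu^2$ for $t\leqslant\frac14$.

**Theorem 1.** *Let $y_1,\dots,y_M$ be random admissible mappings adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_M$. Let $\Lambda$ be a fixed linear operator of Hilbert–Schmidt norm at most $1$. Suppose that for some $a,p\in(0,1]$, for every $b$ and every fixed $w$,*

$$\mathbb P\big(|y_b(w)|\geqslant a|\Lambda w|\ \big|\ \mathcal F_{b-1}\big)\geqslant p,\qquad \mathbb E\big(|\hat y_b(w)|^2\ \big|\ \mathcal F_{b-1}\big)\leqslant4(1+|\Lambda w|^2). \tag{3}$$

*Then there is $c_1\in(0,1)$, depending only on $a$ and $p$, such that with probability at least $1-e^{-c_1M}$*

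$$\sum_{b=1}^M|y_b(w)|^2\geqslant c_1M\quad\text{for all } w \text{ with } |w|^2\leqslant c_1M,\ \ |\Lambda w|=1.$$

*Proof.* Put $K=\sqrt{26/p}$ and $\eta=a/(8K)$. Choose $\varepsilon>0$ so that

$$4\varepsilon^2+8\varepsilon^2/\eta^2<p/32. \tag{4}$$

Let $\chi_b(w)$ be the indicator of the event

$$|y_b(w)|\geqslant a|\Lambda w|,\qquad|\hat y_b(w)|^2\leqslant\frac8p(1+|\Lambda w|^2).$$

By (3) and Markov's inequality, its conditional probability is at least $p/2$. Therefore $\mathbb E(e^{-\chi_b(w)}\mid\mathcal F_{b-1})\leqslant1-p/4$, and the sum $\chi=\sum_b\chi_b$ satisfies $\mathbb Ee^{-\chi(w)}\leqslant e^{-pM/4}$ for each fixed $w$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-pM/8}$,

$$\mathbb E_\xi\,e^{-\chi(\varepsilon\xi)}\leqslant e^{-pM/8}. \tag{5}$$

We fix a realisation for which (5) holds. From now on only $\xi$ is random.

For any $w$, a shift of the Gaussian measure and Jensen's inequality give

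$$\mathbb E_\xi e^{-\chi(\varepsilon\xi)}=\mathbb E_\xi\exp\Big(-\chi(w+\varepsilon\xi)-\frac{(w,\xi)}{\varepsilon}-\frac{|w|^2}{2\varepsilon^2}\Big)\geqslant\exp\Big(-\mathbb E_\xi\chi(w+\varepsilon\xi)-\frac{|w|^2}{2\varepsilon^2}\Big).$$

Let $|w|^2\leqslant\varepsilon^2pM/8$ and $|\Lambda w|=1$, and write $\tilde w=w+\varepsilon\xi$. Then (5) yields $\mathbb E_\xi\chi(\tilde w)\geqslant pM/16$. Consequently $\mathbb P_\xi(\chi_b(\tilde w)=1)\geqslant p/32$ for at least $pM/32$ indices $b$.

Take such an index. By Chebyshev's inequality and the lemma,

$$\mathbb P_\xi\big(|\Lambda\tilde w-\Lambda w|>\tfrac12\big)\leqslant4\varepsilon^2,\qquad\mathbb P_\xi\big(|\hat y_b(\tilde w)-\hat y_b(w)|>\eta|\hat y_b(w)|\big)\leqslant8\varepsilon^2/\eta^2 .$$

In view of (4), there is a point $\tilde w$ at which $\chi_b=1$ and neither of these two events occurs. At this point $\frac12\leqslant|\Lambda\tilde w|\leqslant\frac32$, so that $|y_b(\tilde w)|\geqslant a/2$ and $|\hat y_b(\tilde w)|\leqslant K$. Since $\eta\leqslant\frac12$, it follows that $|\hat y_b(w)|\leqslant2K$. The components of $y_b$ belong to the family $\hat y_b$, and so

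$$|y_b(w)|\geqslant|y_b(\tilde w)|-\eta|\hat y_b(w)|\geqslant a/4 .$$

The theorem follows with $c_1=\min\{\varepsilon^2p/8,\ pa^2/512\}$.

We return to the product (1). Put $X_j(x)=U(x)^*\partial_jU(x)\in su(d)$ for $j=1,\dots,P$. Different layers depend on different variables, so every product of consecutive layers satisfies (A). In particular,

$$\|X_j\|\leqslant1,\qquad\|\partial_iX_j\|\leqslant2. \tag{6}$$

For $1\leqslant k\leqslant d$, let $\mathfrak k$ consist of the matrices in $su(d)$ whose first $k$ columns vanish, and let $\mathfrak m$ be its orthogonal complement in $su(d)$. The dimension $m$ of $\mathfrak m$ is $2kd-k^2$ for $k<d$ and $d^2-1$ for $k=d$. Thus $\frac34kd\leqslant m\leqslant2kd$.

The lower right block $Z_1$, of size $d-k$, of a matrix $Z\in\mathfrak m$ is scalar. The remainder $Z_0=Z-Z_1$ has rank at most $2k$, and hence trace norm at most $\sqrt{2k}\,|Z|$. The trace norm of $Z_1$ is $|\operatorname{tr}Z_1|=|\operatorname{tr}Z_0|$ and obeys the same bound. Therefore

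$$|(VZV^*,Y)|\leqslant3\sqrt k\,|Z|\,\|Y\|\quad\text{for } Z\in\mathfrak m,\ \text{unitary } V \text{ and any } Y. \tag{7}$$

**Theorem 2.** *Let (A), (B), (C) hold and $N\geqslant CLkd$. Then with probability at least $1-e^{-cN/L}$*

$$\sum_{j=1}^P(Z,X_j(x))^2\geqslant\sigma^2|Z|^2\quad\text{for all } Z\in\mathfrak m \text{ and all } |x|\leqslant\rho, \tag{8}$$

*where $\sigma^2=cP/d$ and $\rho^2=c/(qL)$.*

*Proof.* Divide the layers into $M=\lfloor N/2L\rfloor\geqslant N/4L$ consecutive blocks of length $2L$, ignoring any that remain. Let $G_b(x)$ be the product of the layers of block $b$, and $V_b(x)$ the product of all earlier layers. Let $J_b$ be the set of the $Q=qL$ coordinates that belong to the second half of block $b$. For $j\in J_b$,

$$(Z,X_j(x))=(V_b(x)ZV_b(x)^*,\,Y_j(x)),\qquad Y_j=G_b^*\,\partial_jG_b .$$

Define a linear operator $S_b:su(d)\to\mathbb R^Q$ by

$$S_bZ=\sqrt{d/Q}\;\big((Z,Y_j(0))\big)_{j\in J_b}.$$

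It is independent of the $\sigma$-algebra $\mathcal F_{b-1}$ generated by the earlier blocks.

We first estimate the moments of $S_bZ$. For Haar-distributed $W$ and fixed $Z,B\in su(d)$,

$$\mathbb E(Z,W^*BW)^2=\frac{|Z|^2|B|^2}{d^2-1},\qquad\mathbb E(Z,W^*BW)^4\leqslant\frac{C_0|Z|^4|B|^4}{d^4}, \tag{9}$$

with an absolute constant $C_0$. The equality follows from the irreducibility of the adjoint representation. The inequality is trivial for $d<4$. For $d\geqslant4$ we use the Weingarten formula [14]. It expresses the fourth moment as a sum, over pairs of permutations $\pi,\pi'$ of four elements, of the terms $\operatorname{tr}_\pi Z\,\operatorname{tr}_{\pi'}B$ with coefficients $O(d^{-4})$. Here $\operatorname{tr}_\pi Z$ is the product of $\operatorname{tr}Z^i$ over the cycle lengths $i$ of $\pi$. It remains to note that $\operatorname{tr}Z=0$ and $|\operatorname{tr}Z^i|\leqslant|Z|^i$ for $i\geqslant2$, and likewise for $B$.

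Now $Y_j(0)=W^*BW$, where $W$ is a product of $t\geqslant L$ layers at $0$, and $B=g^*\partial_jg(0)$ comes from the next layer. Thus $B$ is independent of $W$ and $|B|^2\leqslant d$. Since $T^t-\Pi=T^{t-L}(T^L-\Pi)$, we have $\|T^t-\Pi\|\leqslant d^{-4}$. Test this operator on the tensors $Z^{\otimes4}$ and $B^{\otimes4}$, and then on the same tensors with two factors replaced by $I/\sqrt d$. We find that, given $B$, the second and fourth moments differ from those in (9) by at most $d^{-4}|Z|^2|B|^2$ and $d^{-4}|Z|^4|B|^4$ respectively. With (B) this gives

$$\beta|Z|^2\leqslant\mathbb E|S_bZ|^2\leqslant2|Z|^2,\qquad\mathbb E|S_bZ|^4\leqslant(C_0+1)|Z|^4 . \tag{10}$$

By the Paley–Zygmund inequality, for every $Z\in su(d)$,

$$\mathbb P(|S_bZ|\geqslant a|Z|)\geqslant p,\qquad a=\sqrt{\beta/2},\quad p=\frac{\beta^2}{4(C_0+1)}. \tag{11}$$

We apply Theorem 1 in the variables $w=(w',w'')\in\mathbb R^P\times\mathfrak m$, with

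$$x=\frac{w'}{4\sqrt P},\qquad Z=\Lambda w=\frac{w''}{\sqrt m},\qquad Z_b(w)=V_b(x)ZV_b(x)^*,\qquad y_b=S_bZ_b .$$

The matrix $Z_b(w)$ and its derivatives lie in $su(d)$ and are $\mathcal F_{b-1}$-measurable. Since $|Z_b(w)|=|\Lambda w|$, the first condition in (3) follows from (11).

By (A) and Leibniz's rule, a derivative of $Z_b$ of order $i$ in $w'$ has norm at most $(2\sqrt P)^{-i}|Z|$. A derivative in one of the $m$ coordinates of $w''$ replaces $Z$ by a matrix of norm $m^{-1/2}$, and two such derivatives give zero. Consequently

$$\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}\Delta^lZ_b|^2\leqslant16^{-l}\big(4^{-r}|Z|^2+r\,4^{1-r}\big).$$

The sum of the right-hand sides over $r,l\geqslant0$ is at most $2(1+|Z|^2)$. Hence $y_b$ is admissible, and (10) gives the second condition in (3).

Let $c_1$ be the constant of Theorem 1, and take $C$ so large that $M\geqslant4kd/c_1$. Let $|Z|=1$ and $Q|x|^2\leqslant c_1/128$. Since $P\leqslant4MQ$, we have $|w|^2=16P|x|^2+m\leqslant c_1M$. So, with probability at least $1-e^{-c_1M}$, for all such $x$ and $Z$,

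$$\frac dQ\sum_b\sum_{j\in J_b}(Z_b(w),Y_j(0))^2\geqslant c_1M .$$

It remains to replace $Y_j(0)$ by $Y_j(x)$. Let $x_{(b)}$ be the part of $x$ in block $b$; it has $2Q$ coordinates. As in (6), $\|\partial_iY_j\|\leqslant2$, so $\|Y_j(x)-Y_j(0)\|\leqslant2\sqrt{2Q}\,|x_{(b)}|$. By (7),

$$\frac dQ\sum_b\sum_{j\in J_b}\big(Z_b(w),Y_j(x)-Y_j(0)\big)^2\leqslant72kdQ|x|^2\leqslant\frac{c_1M}4 .$$

The triangle inequality now gives $\sum_j(Z,X_j(x))^2\geqslant c_1MQ/(4d)\geqslant c_1P/(16d)$, as required.

**Corollary.** *If $N\geqslant CLd^2$, then with probability at least $1-e^{-cN/L}$ inequality (8) holds for all $Z\in su(d)$, with $\sigma^2=cP/d$ and $\rho^2=cN/(qL^2d^2)$.*

*Proof.* Let $c$, $C$, $\rho$ be as in Theorem 2. Form $I=\lfloor N/N_0\rfloor$ groups of $N_0=\lceil CLd^2\rceil$ consecutive layers, increasing $C$ so that $e^{-cN_0/4L}\leqslant\frac12$. Call a group good if the conclusion of Theorem 2 with $k=d$ holds for its own product. The groups are independent, so at least half of them are good, except with probability at most $2^Ie^{-cIN_0/2L}\leqslant e^{-cN/8L}$.

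If $|x|^2\leqslant I\rho^2/4$, then the part of $x$ in a group has norm greater than $\rho$ for at most $I/4$ groups. At least $I/4$ good groups remain. Each contributes at least $cqN_0|Z|^2/d$ to the sum in (8), because the preceding layers only conjugate $Z$. This proves the corollary.

We come to the main result. Let $\operatorname{dist}$ be the geodesic distance on $SU(d)$ defined by the norm $|\cdot|$. It is invariant under left and right translations, and its geodesics are the curves $Ue^{tZ}$. By a *$k$-target* we mean a non-empty closed set $\Sigma\subset SU(d)$, membership of which depends only on the first $k$ columns. The columns may thus be prescribed exactly or, for instance, up to a phase. Put

$$r(x)=\operatorname{dist}(U(x),\Sigma),\qquad f(x)=\tfrac12r(x)^2 .$$

At each $x$ choose any $Z\in su(d)$ with $U(x)e^Z\in\Sigma$ and $|Z|=r(x)$, and put

$$h_j(x)=-(Z,X_j(x)). \tag{12}$$

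When $\Sigma=\{W\}$, the matrix $Z$ is a shortest logarithm of $U(x)^*W$ in $su(d)$. Inequality (14) below shows that (12) is the gradient of $f$ wherever $f$ is differentiable, which is almost everywhere. At the other points any choice of $Z$ is allowed.

**Theorem 3.** *Let (A), (B), (C) hold, $1\leqslant k\leqslant d$ and $N\geqslant CLkd$. With probability at least $1-e^{-cN/L}$ the following is true for all $k$-targets $\Sigma$ simultaneously. The sequence (2), with $h$ given by (12) and $\alpha=1/(26Pd)$, converges to a point $x^*$ with $U(x^*)\in\Sigma$, and*

$$r(x^n)\leqslant\Big(1-\frac c{d^2}\Big)^nr(0),\qquad|x^n-x^*|\leqslant C\sqrt{\frac{kd}P}\,\Big(1-\frac c{d^2}\Big)^n .$$

*Note.* The first $k$ columns of the matrices in $SU(d)$ form a manifold of dimension $m\geqslant\frac34kd$. If $P<m$, the image of $\mathbb R^P$ in it has measure zero, so that for almost all prescribed columns there is no solution.

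*Proof.* Every matrix in $SU(e)$ has a traceless logarithm whose eigenvalues have modulus at most $2\pi$. To obtain one, take the arguments of the eigenvalues in $[0,2\pi)$ and subtract $2\pi$ from as many of them as necessary. If $2k<d$, one orthonormal $k$-frame can be carried into another by a matrix of determinant one that acts non-trivially only on a subspace of dimension $2k$. Hence, for all $x$,

$$r(x)\leqslant2\pi\sqrt{\min\{2k,d\}}. \tag{13}$$

By Duhamel's formula, the derivative of the exponential mapping on $su(d)$ does not increase $|\cdot|$. Writing $U=U(x)$, we therefore have $\operatorname{dist}(Ue^Y,\Sigma)\leqslant|Z-Y|$ for every $Y\in su(d)$. For $Y\in\mathfrak k$ the left-hand side equals $|Z|$, because $\Sigma e^Y=\Sigma$. Thus $|Z|\leqslant|Z-Y|$ on $\mathfrak k$, which means that $Z\in\mathfrak m$.

Given $v\in\mathbb R^P$, put $Y(t)=\sum_jv_jX_j(x+tv)$ and $Y=Y(0)$. By (6),

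$$|Y|^2\leqslant dP|v|^2,\qquad|Y(t)-Y|\leqslant2t\sqrt d\,P|v|^2 .$$

The curve $U(x+tv)e^{(1-t)Y}$, $0\leqslant t\leqslant1$, joins $Ue^Y$ to $U(x+v)$ with speed $|Y(t)-Y|$. Consequently

$$r(x+v)\leqslant|Z-Y|+\sqrt d\,P|v|^2 . \tag{14}$$

If $r=r(x)=0$, then $h=0$ and the process stops. Otherwise take $v=-\alpha h$. Then $(Z,Y)=\alpha|h|^2$ and $|Y|^2\leqslant\alpha|h|^2$, so

$$|Z-Y|\leqslant\sqrt{r^2-\alpha|h|^2}\leqslant r-\frac{\alpha|h|^2}{2r}.$$

By (13), $4r\sqrt d\,P\alpha\leqslant8\pi/26<1$. Hence (14) gives

$$r(x-\alpha h)\leqslant r-\frac{\alpha|h|^2}{4r}.$$

Suppose that (8) holds; this event does not depend on $\Sigma$. Since $Z\in\mathfrak m$, we have $|h(x)|\geqslant\sigma r(x)$ for $|x|\leqslant\rho$, which is Polyak's inequality $|h|^2\geqslant2\sigma^2f$. As long as $|x^n|\leqslant\rho$, it follows that

$$r(x^{n+1})\leqslant\Big(1-\frac{\alpha\sigma^2}4\Big)r(x^n),\qquad|x^{n+1}-x^n|\leqslant\frac4\sigma\big[r(x^n)-r(x^{n+1})\big]. \tag{15}$$

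But $\sigma\rho=c\sqrt{N/(Ld)}$, and by (13) this exceeds $4r(0)$ when $C$ is large enough. Summing the second inequality in (15), we see by induction that all the $x^n$ lie in the ball. The sequence therefore converges, $|x^n-x^*|\leqslant4r(x^n)/\sigma$, and $r(x^*)=0$. Finally, $\alpha\sigma^2=c/(26d^2)$, which gives the stated rates.

The costs in common use are smooth, but have saddle points on the group. Let $\ell$ be a smooth function on $SU(d)$ that depends only on the first $k$ columns. Its gradient, defined by $\frac d{dt}\ell(Ue^{tY})|_{t=0}=(\nabla\ell(U),Y)$, belongs to $\mathfrak m$. As in the length estimates of Łojasiewicz and Kurdyka [15], put

$$\omega(u)=\min_{\ell(U)=u}|\nabla\ell(U)|,\qquad D=\int_{\min\ell}^{\max\ell}\frac{du}{\omega(u)} .$$

By (A), the gradient $h$ of $f=\ell\circ U$ has a non-random Lipschitz constant $R$. We shall use one more condition:

$$g(x)=\tilde g(\theta+x),\ \text{ where }\theta\in\mathbb R^q\text{ has a density and is independent of the mapping }\tilde g. \tag{D}$$

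**Theorem 4.** *Let (A), (B), (C) hold, let $D<\infty$ and $0<\alpha\leqslant1/(2R)$, and suppose that*

$$N\geqslant CL\min\{d(k+D^2),\ d^2+d^{3/2}D\}.$$

*Then with probability at least $1-e^{-cN/L}$ the sequence (2) converges to a point $x^*$ with $\nabla\ell(U(x^*))=0$. Suppose in addition that (D) holds, and that the Hessian of $\ell$ has a negative eigenvalue at every critical point that is not a global minimum. Then, with the same bound on the probability, $f(x^*)=\min\ell$.*

*Proof.* Theorem 2 gives (8) with $\sigma\rho=c\sqrt{N/(Ld)}$, and its corollary gives (8) with $\sigma\rho=cN/(Ld^{3/2})$. By the assumption on $N$, one of them applies and yields $\sigma\rho>3D$. Since $h_j=(\nabla\ell,X_j)$, we have $|h|\geqslant\sigma|\nabla\ell|\geqslant\sigma\omega(f)$ in the ball $|x|\leqslant\rho$.

Join the points $x^n$ by a polygonal line, parametrised by its length $s$. On the segment from $x^n$ to $x^{n+1}$ we have $|h(x)-h(x^n)|\leqslant\frac12|h(x^n)|$. Hence, until the line leaves the ball,

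$$-\frac{df}{ds}\geqslant\tfrac12|h(x^n)|\geqslant\tfrac13|h(x)|\geqslant\frac\sigma3\,\omega(f).$$

The length of this part of the line is therefore at most $3D/\sigma<\rho$. So the line stays in the ball and has finite length. It follows that $x^n\to x^*$ and $h(x^*)=0$, and hence $\nabla\ell(U(x^*))=0$.

By (8), the mapping that takes $x$ to the first $k$ columns of $U(x)$ is a submersion at $x^*$. If $U(x^*)$ is not a global minimum, the Hessian of $f$ at $x^*$ therefore has a negative eigenvalue. For a $C^2$ function with $R$-Lipschitz gradient and a step $\alpha<1/R$, the initial points from which gradient descent converges to such a point form a Lebesgue null set [16]. Conditioning on the mappings $\tilde g_i$ and using (D), we see that this event has probability zero.

**Corollary.** *Let (A)–(D) hold and $0<\alpha\leqslant1/(2R)$. In each of the following cases, with probability at least $1-e^{-cN/L}$, the sequence (2) converges to a point at which $\ell$ attains its minimum over $SU(d)$.*

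*(a) $\ell(U)=\langle Ue_1,HUe_1\rangle$, where $H$ is a fixed Hermitian matrix with $s$ distinct eigenvalues, and $N\geqslant CL\min\{ds^2,d^{5/2}\}$. In particular, $N\geqslant CLd$ suffices for the state infidelity $1-|\langle\psi,Ue_1\rangle|^2$, where $|\psi|=1$.*

*(b) $\ell(U)=1-|\operatorname{tr}W^*U|^2/d^2$, where $W$ is a fixed unitary matrix, and $N\geqslant CLd^{5/2}$.*

*Proof.* (a) Here $k=1$, and $\nabla\ell$ is, up to sign, the commutator of $U^*HU$ with $e_1e_1^*$. Hence $|\nabla\ell|^2=2(\langle Ue_1,H^2Ue_1\rangle-\ell^2)$. For consecutive eigenvalues $\lambda<\lambda'$ we have $(H-\lambda)(H-\lambda')\geqslant0$, so that $\omega(u)^2\geqslant2(u-\lambda)(\lambda'-u)$. Thus $D\leqslant\pi(s-1)/\sqrt2$. At a critical point $Ue_1$ is an eigenvector. If its eigenvalue is not the smallest, rotating it towards a lowest eigenvector gives a negative second derivative.

(b) Take $k=d$ and put $\mu=|\operatorname{tr}W^*U|$. Multiply $W^*U$ by a phase so that its trace is $\mu$, and let $e^{i\varphi_j}$ be the eigenvalues of the resulting matrix. Then $\sum\cos\varphi_j=\mu$ and $\sum\sin\varphi_j=0$. For $\mu>0$ the gradient of $\mu$ is, up to sign, the skew-Hermitian part of this matrix. Therefore

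$$|\nabla\mu|^2=\sum\sin^2\varphi_j\geqslant\sum(1-|\cos\varphi_j|)\geqslant\operatorname{dist}(\mu,\mathbb Z).$$

Taking $\mu$ as the variable of integration, we obtain $D\leqslant\int_0^d\operatorname{dist}(\mu,\mathbb Z)^{-1/2}d\mu=2\sqrt2\,d$.

At a critical point with $0<\mu<d$, one of the eigenvalues is $-1$. For $\mu=0$ we can choose the phase so that this is also true. Multiply that eigenvalue by $e^{it}$, and the whole matrix by $e^{-it/d}$. Then $\mu^2$ becomes $|\mu+1-e^{it}|^2$, whose second derivative at $t=0$ is positive. So the Hessian of $\ell$ has a negative eigenvalue.

We do not know whether $d^{5/2}$ can be replaced by $d^2$ in case (b). Nor do our theorems locate the exact threshold observed in [6], since $C$ is large.

Conditions (A)–(D) can be verified in the following three settings.

**1.** Consider a controlled Schrödinger equation with drift,

$$\frac{dU}{dt}=\Big(A+\sum_{j=1}^qu_j(t)B_j\Big)U,\qquad U(0)=I,$$

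where $A,B_j\in su(d)$ and $\|B_j\|\leqslant1$. We assume that it is controllable, that is, $A,B_1,\dots,B_q$ generate the Lie algebra $su(d)$.

Let the control be constant on $N$ intervals of length $\tau$. Let its initial values be independent copies of a bounded random vector $\theta$ having a density, and let $\tau$ be so small that $\tau\|A+\sum\theta_jB_j\|\leqslant1$. Writing $u=\theta+x/\tau$, we obtain the layer

$$g(x)=\exp\Big(\tau A+\sum_j(\tau\theta_j+x_j)B_j\Big).$$

Condition (D) is evident. By Duhamel's formula, a derivative of order $r$ is a sum of $r!$ integrals, over a simplex of volume $1/r!$, of matrices of norm at most one. This gives (A).

In an eigenbasis of the exponent, the entries of $\partial_jg(0)$ are those of $B_j$ multiplied by numbers of modulus $(\sin z)/z$ with $|z|\leqslant1$. Hence (B) holds with $\beta=\sum_j|B_j|^2/(2qd)$.

To check (C), choose finitely many points of the support of $\theta$ whose affine hull is $\mathbb R^q$. The corresponding matrices $E=A+\sum\theta_jB_j$ generate $su(d)$. By Kronecker's theorem, for all $\tau$ outside a countable set, the closed group generated by each $e^{\tau E}$ contains all the $e^{tE}$. For such $\tau$ the support of $g(0)$ generates a dense subgroup of $SU(d)$. It does not lie in a coset of a proper closed normal subgroup, since such subgroups are central and the group generated would then be abelian. By the Kawada–Itô theorem [17], these two properties imply that the law of $g_n(0)\cdots g_1(0)$ tends weakly to Haar measure. Thus (C) holds for some finite $L$, which depends on the system and on the pulses.

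So for every controllable system, and all small $\tau$ outside a countable set, Theorems 3 and 4 apply once the horizon $N\tau$ is long enough. The probability of failure decreases exponentially with the horizon. No assumption is made about singular controls or traps.

**2.** Let $g(x)=e^{(\theta+x)B}W$, where $W$ is Haar-distributed and is not trained, and $\theta$ is an independent real variable having a density. This is the type of circuit studied in [9]. Suppose that $B\in su(d)$, $\|B\|\leqslant1$ and $|B|^2\geqslant\beta d$; for $i$ times a non-trivial product of Pauli matrices, $\beta=1$.

Then (A)–(D) hold with $q=L=1$. By Theorem 3 and the note following it, the number of parameters needed lies between $\frac34kd$ and $Ckd$. For fixed $\beta$, the gradient method thus finds a solution with only a constant times the number of parameters needed for solutions to exist.

**3.** Let $d=2^\nu$, where $\nu\geqslant4$ is an even number of qubits on a line. A layer consists of gates on the pairs $(1,2),(3,4),\dots$, followed by gates on the pairs $(2,3),(4,5),\dots$. Each gate has the form $\exp\big(i\sum_{a=1}^{15}(\theta_a+x_a)\Gamma_a\big)$, where the $\Gamma_a$ are the non-trivial products of two Pauli matrices. The vectors $\theta$ are independent, and each is the coordinate vector of the shortest logarithm of a Haar-distributed element of $SU(4)$.

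Here $q=15(\nu-1)$. Conditions (A) and (D) hold as in Example 1. Condition (B) holds with an absolute constant, since it reduces to a statement about a single gate. Brandão, Harrow and Horodecki [18] proved that, for moments of fixed order, the two rows of Haar-distributed gates have a spectral gap independent of $\nu$. That is, $\|T-\Pi\|\leqslant1-\delta$ with an absolute $\delta>0$. Hence (C) holds with $L=O(\nu)$.

By Theorem 3, a random circuit of this kind with $O(\nu^24^\nu)$ parameters can, with overwhelming probability, be trained on the geodesic cost to any gate in $SU(2^\nu)$. At least $4^\nu-1$ parameters are necessary. For the preparation of a given state with the usual infidelity, $O(\nu^22^\nu)$ parameters suffice.

It remains to mention the gradient flow $dx/dt=-h(x)$, $x(0)=0$. For the usual state infidelity it admits an explicit rate, valid for all targets at once and without condition (D).

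**Theorem 5.** *Let (A), (B), (C) hold and $N\geqslant CLd$. With probability at least $1-e^{-cN/L}$ the following is true for every unit vector $\psi$ not orthogonal to $U(0)e_1$. The gradient flow of $f(x)=1-|\langle\psi,U(x)e_1\rangle|^2$ converges, and*

$$f(x(t))\leqslant\frac{f(0)}{1-f(0)}\,e^{-cPt/d}.$$

*Proof.* Suppose that (8) holds with $k=1$. By the computation in case (a) above, $|h|^2\geqslant2\sigma^2f(1-f)$ in the ball $|x|\leqslant\rho$. The length of the trajectory before it leaves the ball is therefore at most

$$\frac1\sigma\int_0^1\frac{du}{\sqrt{2u(1-u)}}=\frac{\pi}{\sqrt2\,\sigma}.$$

This is less than $\rho$ when $C$ is large enough, so the trajectory stays in the ball and converges. Along it,

$$\frac d{dt}\,\frac f{1-f}=-\frac{|h|^2}{(1-f)^2}\leqslant-2\sigma^2\frac f{1-f},$$

and the estimate follows, since $\sigma^2=cP/d$.
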